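# On the Dimension-Free Spectral Gap of Metropolis-Hastings Algorithms with Partial Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Metropolis-Hastings chain whose proposal redraws each coordinate, independently with probability $p$, from a product measure with non-atomic factors. The target has an arbitrary density with respect to that measure, and the dimension is finite or countable. We show that the chain has a spectral gap if and only if its *marginal* rejection probabilities are uniformly bounded away from unity. If $\beta$ is their distance to unity and $L=\log(2/\beta)$, the gap lies between $\exp(-2L^2/p-600L/p^2)$ and $\beta$. Among targets with $\beta\ge b$, where $b\le p^4$ and $p\le1/2$, this exponent is optimal up to an absolute constant. In finite dimension we also determine the essential spectrum of the chain.

*Key words:* Geometric ergodicity, Global hypercontractivity, Markov chain operators, Metropolis-Hastings algorithm.

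*MSC Numbers:* 65C05, 65C40, 60J05, 60J35

## 1 Introduction

A Metropolis-Hastings (MH) algorithm turns a proposal kernel into a Markov chain that is reversible for a prescribed distribution $\pi$. A spectral gap for this chain controls the Monte Carlo error of every square integrable function. For irreducible and aperiodic chains it is equivalent to geometric ergodicity (Roberts and Rosenthal (1997), Roberts and Tweedie (2001)). In large problems one also needs a gap that does not deteriorate with the number of coordinates.

Atchadé and Perron (2007) asked whether the existence of a gap can be read from the rejection probability $r$. The condition $\text{ess-sup}(r)<1$ is necessary (Roberts and Tweedie (1996)). They proved it sufficient for ergodic chains whose accepted moves define a compact operator, and conjectured that compactness is superfluous. This cannot hold for all proposals, as random walks on heavy-tailed targets show (Mengersen and Tweedie (1996)). The model case is the Independent Metropolis-Hastings (IMH) algorithm with proposal $q$ and non-atomic target. Its gap equals both $1-\text{ess-sup}(r)$ and $1/\text{ess-sup}(w)$, where $w=d\pi/dq$ (Liu (1996), Gåsemyr (2006), Atchadé and Perron (2007), Wang (2022)).

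In high dimension it is common to redraw only a random part of the coordinates from a product measure $q$ (see e.g. Lee and Neal (2018)). The accepted moves are then singular and compactness fails. The bounds we know of for this and related samplers give sufficient conditions only. Johnson et al. (2013) obtain minorization constants that in general decay exponentially with the dimension. Dimension-free gaps have been derived when $w$ is bounded above and below (Vollmer (2015)), when $w$ is bounded above and drift conditions hold (Kim and Rao (2026)), under Lipschitz and tail conditions (Hairer et al. (2014), Hosseini and Johndrow (2023)), and from isoperimetry of the target (Andrieu et al. (2024)).

Our objective is a necessary and sufficient condition that is uniform in the dimension and assumes nothing about the density $w$. Let each coordinate be redrawn independently with probability $p$. Theorem 2.1 gives a dimension-free gap when the acceptance probability is uniformly larger than $(1-p)^{k+1}$ and the $k$-dimensional marginals of $w$ are uniformly bounded. It also covers a wider class of product proposals.

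We then consider, for a finite set $T$ of coordinates, the stationary probability $r_T(x_T)$ that none of them is refreshed, given their current values. When the factors of $q$ are non-atomic, Theorem 2.2 bounds the gap above and below in terms of $p$ and $\sup_T\text{ess-sup}(r_T)$ alone. For fixed $p$, even a multimodal target therefore cannot make the gap small without making one of these one-step rejection probabilities close to unity. The relation is quasi-polynomial. Theorem 2.3 shows that this is unavoidable for $p\le 1/2$, and that the threshold $(1-p)^{k+1}$ is exact. Finally, in finite dimension and for non-atomic factors, Theorem 2.4 identifies the essential spectrum.

The proofs replace compactness by two tools from analysis on product spaces. Global hypercontractivity (Keevash et al. (2023, 2024)), which has its roots in Bourgain's appendix to Friedgut (1999), shows that a set retaining many proposals becomes large once a few coordinates are fixed. We combine this with reverse hypercontractivity (Mossel et al. (2013)) to bound the flow between two such sets from below. The bound is bilinear, and this allows us to integrate it over the level sets of $w$.

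## 2 Spectral Gap of the Metropolis-Hastings Chain on a Product Space

Let $d\in\{1,2,\ldots,\infty\}$ and let $(\mathcal S,q)$ be the product of $d$ standard Borel probability spaces $(\mathcal S_i,q_i)$. The target is a probability measure $\pi(dx)=w(x)q(dx)$. Fix $p\in(0,1]$, put $\rho=1-p$, and consider the proposal

$$Q(x,dy)=\bigotimes_i\left\{p\,q_i(dy_i)+\rho\,R_i(x_i,dy_i)\right\},\tag{2.1}$$

where each $R_i$ is a $q_i$-reversible Markov kernel. The MH kernel is

$$P(x,dy)=\alpha(x,y)Q(x,dy)+r(x)\delta_x(dy),$$

with $\alpha(x,y)=\min\{1,w(y)/w(x)\}$ and $r(x)=1-\int\alpha(x,y)Q(x,dy)$. When every $R_i$ is the identity we call it the *partial independence sampler*. The case $p=1$ is the IMH algorithm.

The kernel $P$ induces a self-adjoint operator $K=M_r+U$ on $L^2(\pi)$, where $M_r$ is multiplication by $r$. We write $K_0$ for its restriction to functions of mean zero and set $\mathrm{Gap}=1-\|K_0\|$.

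For functions, the symbols $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $q$ unless they carry the subscript $\pi$. The letters $T$ and $J$ denote finite sets of coordinates. We define $E[f\mid x_T]$ at every point by integrating out the other coordinates. The marginal weights and their bounds are

$$w_T=E[w\mid x_T],\qquad W_k=\sup_{|T|\le k}\text{ess-sup}(w_T),$$

so that $1=W_0\le W_1\le\cdots$. Since $w(x)\alpha(x,y)=\min\{w(x),w(y)\}$, we have the level set representation (as in Rudolf and Ullrich (2013))

$$\langle f,Ug\rangle_\pi=\int_0^\infty\left\langle f1_{\{w>t\}},Q\left(g1_{\{w>t\}}\right)\right\rangle dt.\tag{2.2}$$

Let $E_i$ integrate out $x_i$, and put $\Delta_i=I-E_i$ and $\Delta_J=\prod_{i\in J}\Delta_i$. Every $f\in L^2(q)$ is the orthogonal sum of its Hoeffding components $f^J=\Delta_JE[f\mid x_J]$ (Efron and Stein (1981)), and

$$E[f\mid x_T]=\sum_{J\subseteq T}f^J,\qquad\Delta_Jf=\sum_{T\supseteq J}f^T.$$

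We have $Q=NR$, where $R=\bigotimes R_i$ and $N=\bigotimes(pE_i+\rho I)$. The operator $R$ is a contraction preserving each Hoeffding subspace, and $Nf^J=\rho^{|J|}f^J$. Hence

$$-\rho\|f\|^2\le\langle f,Qf\rangle\le\sum_J\rho^{|J|}\|f^J\|^2.\tag{2.3}$$

We shall use two known inequalities, due respectively to Lawler and Sokal (1988) and Mossel et al. (2013).

**Proposition 2.1.** *Let $\Phi(A)=\int_AP(x,A^c)\pi(dx)$. If $\Phi(A)\ge c\,\pi(A)$ whenever $\pi(A)\le1/2$, then $\sup\sigma(K_0)\le1-c^2/2$.*

**Proposition 2.2.** *On a finite product of finite probability spaces, $\|Nf\|_{s'}\ge\|f\|_s$ for every positive $f$, whenever $s'<s<1$ and $\rho\le(1-s)/(1-s')$. Here $\|f\|_s=(Ef^s)^{1/s}$.*

It follows that for all measurable $u,v:\mathcal S\to[0,1]$,

$$\langle u,Qv\rangle\ge(Eu\,Ev)^{2/p}.\tag{2.4}$$

This is clear for $p=1$. Otherwise take $s=1-\sqrt\rho\ge p/2$ and $s'=s/(s-1)$. On finite spaces the reverse Hölder inequality gives $\langle u,Nv\rangle\ge\|u\|_s\|v\|_s\ge(Eu\,Ev)^{1/s}$. The inequality between the outer terms extends to $\mathcal S$ by $L^2$ approximation with finite product partitions. Finally, replace $v$ by $Rv$, which has values in $[0,1]$ and the same mean.

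Fix an integer $k\ge0$ and $\delta\in(0,1)$. To a measurable set $F$ we attach

$$F^*=\left\{x\in\mathcal S:\ E[1_F\mid x_T]>\delta\text{ for some }T\text{ with }|T|\le k\right\}.$$

The set $F^*$ increases with $F$. Our first lemma says that $F$ retains few proposals unless $F^*$ is comparatively large. It is a form of the small-set expansion theorem of Keevash et al. (2023, 2024), to whom inequalities of the type (2.5) are due. We include a proof valid on any product space.

**Lemma 2.1.** *For every measurable $F$,*

$$\langle1_F,Q1_F\rangle\le\left\{\rho^{k+1}+(2^{7k}\delta)^{1/3}\right\}q(F)+2q(F^*).$$

*Proof.* Let $\Lambda_n=\prod_{i\le n}(E_i+\frac12\Delta_i)$. We first show that for every bounded function $h$ of $x_1,\ldots,x_n$ with values in a separable Hilbert space,

$$E|\Lambda_nh|^4\le\sum_{J\subseteq\{1,\ldots,n\}}E\left[\left(E\left[|\Delta_Jh|^2\mid x_J\right]\right)^2\right].\tag{2.5}$$

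For $n=1$, write $h=u+v$ with $u=Eh$. Expanding, and using $Ev=0$ and $2|u||v|^3\le|u|^2|v|^2+|v|^4$, we get

$$\begin{aligned}E|u+\tfrac12v|^4&\le|u|^4+\tfrac32|u|^2E|v|^2+\tfrac12|u|E|v|^3+\tfrac1{16}E|v|^4\\&\le\left(E|h|^2\right)^2+E|v|^4.\end{aligned}$$

For $n>1$, this inequality in the variable $x_n$ gives

$$E|\Lambda_nh|^4\le E\left[\left(E_n|\Lambda_{n-1}h|^2\right)^2\right]+E|\Lambda_{n-1}\Delta_nh|^4.$$

In the first term, regard $h$ as a function of $x_1,\ldots,x_{n-1}$ with values in the Hilbert space of square integrable functions of $x_n$. The induction hypothesis bounds it by the terms of (2.5) with $n\notin J$. In the second term, the induction hypothesis at fixed $x_n$ gives the terms with $n\in J$. This proves (2.5).

Now let $G=F\setminus F^*$ and $|T|\le k$. If $E[1_F\mid x_T]>\delta$, every point with these $T$-coordinates lies in $F^*$, and so $E[1_G\mid x_T]=0$. Thus $E[1_G\mid x_T]\le\delta$ everywhere. For finite $n\le d$, put

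$$f=E[1_G\mid x_1,\ldots,x_n],\qquad g=\sum_{|T|\le k}f^T,\qquad h=\sum_{|T|\le k}2^{|T|}f^T.$$

Then $g=\Lambda_nh$, and $\Delta_Jh=0$ if $|J|>k$. Let $|J|\le k$. At fixed $x_J$, the functions $f^T$ with $T\supseteq J$ are orthogonal in the remaining variables. Moreover $\Delta_Jf$ is a signed sum of $2^{|J|}$ functions with values in $[0,1]$, each having conditional mean at most $\delta$ given $x_J$. Therefore

$$E[(\Delta_Jh)^2\mid x_J]\le4^kE[(\Delta_Jf)^2\mid x_J]\le16^k\delta.$$

From (2.5),

$$Eg^4\le16^k\delta\sum_J\|\Delta_Jh\|^2=16^k\delta\sum_{|T|\le k}8^{|T|}\|f^T\|^2\le2^{7k}\delta\|g\|^2.$$

Hölder's inequality gives $\|g\|^2=\langle g,f\rangle\le(Eg^4)^{1/4}q(G)^{3/4}$. Hence $\|g\|^2\le(2^{7k}\delta)^{1/3}q(G)$. Letting $n\uparrow d$ and using (2.3), we obtain

$$\langle1_G,Q1_G\rangle\le\left\{(2^{7k}\delta)^{1/3}+\rho^{k+1}\right\}q(G).$$

The remaining pairs in $F\times F$ have an endpoint in $F^*$, and so contribute at most $2q(F^*)$. □

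Inequality (2.4) loses a power of the measure of each set. The next lemma avoids this loss by using $F^*$ in place of $F$.

**Lemma 2.2.** *For all measurable $F$ and $H$,*

$$\langle1_F,Q1_H\rangle\ge\kappa\,q(F^*)\,q(H^*),\qquad\text{where }\kappa=(p^4/4)^k\delta^{8/p}.$$

*Proof.* Let $X$ and $Z$ be independent with law $q$. Independently, let $D$ be a random set containing each coordinate independently with probability $p$. Put $Y_i=Z_i$ for $i\in D$, and draw the other $Y_i$ independently from $R_i(X_i,\cdot)$. The function

$$\varphi(X,Z)=\Pr(X\in F,\ Y\in H\mid X,Z)$$

has values in $[0,1]$ and mean $\langle1_F,Q1_H\rangle$.

Take $(x,z)\in F^*\times H^*$. Choose $T,T'$ of size at most $k$ with $E[1_F\mid x_T]>\delta$ and $E[1_H\mid z_{T'}]>\delta$. Let $u$ be obtained from $1_F$ by fixing the coordinates in $T$ at $x_T$ and integrating out those in $T'\setminus T$. Let $v$ be obtained from $1_H$ by fixing those in $T'$ at $z_{T'}$ and integrating out those in $T\setminus T'$. Then $Eu>\delta$ and $Ev>\delta$.

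On the event $D\supseteq T\cup T'$, the variables $X_{T'\setminus T}$ affect only $X$, and the variables $Z_{T\setminus T'}$ affect only $Y$. Restricting to this event and using (2.4), we find

$$E[\varphi\mid X_T=x_T,\ Z_{T'}=z_{T'}]\ge p^{2k}\langle u,Qv\rangle\ge p^{2k}\delta^{4/p}.\tag{2.6}$$

Now take the Hoeffding decomposition of $\varphi$ in the independent variables $X_i$ and $Z_i$. The left side of (2.6) is a sum of at most $4^k$ components. By the Cauchy-Schwarz inequality,

$$p^{4k}\delta^{8/p}\le4^k\sum_J\varphi^J(x,z)^2.$$

The right side does not involve $T$ or $T'$. Integrating over $F^*\times H^*$ gives

$$p^{4k}\delta^{8/p}q(F^*)q(H^*)\le4^kE\varphi^2\le4^kE\varphi.\qquad\square$$

**Theorem 2.1.** *Let $Q$ be of the form (2.1). Suppose that for some integer $k\ge0$ and some $\epsilon>0$,*

$$1-\text{ess-sup}(r)\ge(1-p)^{k+1}+\epsilon\qquad\text{and}\qquad W_k<\infty.$$

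*Then, whatever the dimension,*

$$\mathrm{Gap}\ge\frac1{W_k^2}\left(\frac{\epsilon}{2^{k+2}}\right)^{150/p}.$$

*Proof.* Put $\theta=2^{-k-2}\epsilon\le1/4$ and $\delta=\theta^7$. Then $(2^{7k}\delta)^{1/3}\le\epsilon/4$. Since $\log p\ge1-1/p$, we have $p^4/4\ge2^{-6/p}$, and so $\kappa\ge\theta^{62/p}$.

Let $0<\pi(A)\le1/2$ and $B=A^c$. Write $A_t=A\cap\{w>t\}$ and $B_t=B\cap\{w>t\}$. We claim that

$$\Phi(A)\ge\frac{\kappa\theta^9}{2W_k}\,\pi(A).\tag{2.7}$$

This holds if $\Phi(A)>\epsilon\pi(A)/4$, so assume the contrary. By (2.2) and Lemma 2.1,

$$\begin{aligned}\left(\rho^{k+1}+\tfrac34\epsilon\right)\pi(A)&\le\int_A(1-r)\,d\pi-\Phi(A)=\int_0^\infty\langle1_{A_t},Q1_{A_t}\rangle\,dt\\&\le\left(\rho^{k+1}+\tfrac14\epsilon\right)\pi(A)+2\int_0^\infty q(A_t^*)\,dt.\end{aligned}$$

The same computation applies to $B$, because $\Phi(B)=\Phi(A)\le\epsilon\pi(B)/4$. Thus

$$\int_0^\infty q(A_t^*)\,dt\ge\frac\epsilon4\pi(A),\qquad\int_0^\infty q(B_t^*)\,dt\ge\frac\epsilon4\pi(B).\tag{2.8}$$

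If $x\in A_t^*\cup B_t^*$ with $t>0$, then $w_T(x_T)>t\delta$ for some $T$ with $|T|\le k$. Both integrands in (2.8) therefore vanish for $t\ge t_0=W_k/\delta$. Both are also non-increasing in $t$. Using (2.2), Lemma 2.2 and Chebyshev's inequality for monotone functions, we get

$$\begin{aligned}\Phi(A)&=\int_0^\infty\langle1_{A_t},Q1_{B_t}\rangle\,dt\ \ge\ \kappa\int_0^{t_0}q(A_t^*)\,q(B_t^*)\,dt\\&\ge\frac\kappa{t_0}\int_0^{t_0}q(A_t^*)\,dt\int_0^{t_0}q(B_t^*)\,dt\ \ge\ \frac{\kappa\delta}{W_k}\left(\frac\epsilon4\right)^2\pi(A)\pi(B).\end{aligned}$$

This proves (2.7). Proposition 2.1 now gives

$$1-\sup\sigma(K_0)\ge\kappa^2\theta^{20}W_k^{-2},\tag{2.9}$$

which is at least $\theta^{150/p}W_k^{-2}$. At the other end of the spectrum, (2.2) and (2.3) give $\langle f,Kf\rangle_\pi\ge-\rho\|f\|_\pi^2$. Hence $1+\inf\sigma(K_0)\ge p\ge\theta^{1/p}$. □

The conjectured criterion follows whenever the marginal weights are bounded.

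**Corollary 2.1.** *Let $Q$ be of the form (2.1). Suppose that $\pi$ is non-atomic and that $W_k<\infty$ for every $k$, as is the case when $w$ is bounded. Then $\mathrm{Gap}>0$ if and only if $\text{ess-sup}(r)<1$.*

*Proof.* For sufficiency, take $k$ large in Theorem 2.1. If $\text{ess-sup}(r)=1$, then for every $\eta>0$ there is a set $A\subseteq\{r>1-\eta\}$ with $0<\pi(A)\le1/2$. The test function $1_A-\pi(A)$ gives $\mathrm{Gap}\le2\eta$. □

**Remark 2.1.** Theorem 2.1 needs no dimension-free bound on $w$ itself. Let $d<\infty$, let $q_i$ be uniform on $[-1,1]$, and put $\xi(x)=d^{-1/2}\sum x_i$ and $w=\frac34(1+\xi^2)$. The IMH algorithm has gap $4/(3d+3)$.

For the partial independence sampler with $p<1$, a proposal $Y$ from $x$ satisfies $|\xi(Y)-\rho\xi(x)|\le2$ with probability at least $3/4$. On that event $\alpha(x,Y)\ge\rho^2/6$. Thus $1-r\ge\rho^2/8$, while $W_k\le k+1$. The gap is therefore bounded below uniformly in $d$.

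We now turn to the partial independence sampler, for which the conditions of Theorem 2.1 have a converse. Its proposal $Y$ redraws the coordinates in the random set $D$ and keeps the others. We say that coordinate $i$ is *refreshed* if $i\in D$ and the proposal is accepted.

For $T\neq\emptyset$, the *marginal rejection probability* $r_T(x_T)$ is the probability that one step of the stationary chain refreshes no coordinate in $T$, given that these coordinates equal $x_T$. Explicitly, with $X\sim q$,

$$w_T(x_T)\{1-r_T(x_T)\}=E\left[\min\{w(X),w(Y)\}\,1_{\{D\cap T\ne\emptyset\}}\mid X_T=x_T\right].\tag{2.10}$$

Taking essential suprema with respect to $\pi$, we define

$$\beta=1-\sup_{T\ne\emptyset}\text{ess-sup}(r_T).$$

**Theorem 2.2.** *Consider the partial independence sampler, with any $d\le\infty$ and any $w$. If $\beta>0$ and $L=\log(2/\beta)$, then*

$$\mathrm{Gap}\ge\exp\left(-\frac{2L^2}{p}-\frac{600L}{p^2}\right).\tag{2.11}$$

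*If the $q_i$ are non-atomic, then also $\mathrm{Gap}\le\beta$, and the following are equivalent:*

1. *$\mathrm{Gap}>0$;*
2. *$\beta>0$;*
3. *$\text{ess-sup}(r)<1$ and $W_k<\infty$ for every $k$.*

*Proof.* A rejection refreshes nothing, so $E_\pi[r\mid x_T]\le r_T\le1-\beta$. Let $T$ increase to the set of all coordinates. Martingale convergence gives $\text{ess-sup}(r)\le1-\beta$.

Given $X_T=x_T$ and $D$, the conditional mean of $w(Y)$ is $w_{T\setminus D}(x_{T\setminus D})$. For $|T|\le k$, the right side of (2.10) is therefore at most $W_{k-1}$ almost everywhere. If $\beta>0$, it follows that $\beta W_k\le W_{k-1}$, and so

$$W_k\le\beta^{-k}.\tag{2.12}$$

Take $k=\lfloor L/p\rfloor$, so that $\rho^{k+1}\le e^{-L}=\beta/2$. Theorem 2.1 applies with $\epsilon=\beta/2$. Since $L\ge\log2$,

$$\log\frac1{\mathrm{Gap}}\le2kL+\frac{150}p\left\{(k+2)\log2+L\right\}\le\frac{2L^2}p+\frac{600L}{p^2}.$$

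Now suppose that the $q_i$ are non-atomic. Choose in each $L^2(q_i)$ an orthonormal sequence $(\chi_{i,n})_n$ with values $\pm1$. Fix $T\ne\emptyset$ and a set $B$, depending only on $x_T$, with $\pi(B)>0$. Put

$$f_n(x)=1_B(x)\prod_{i\in T}\chi_{i,n}(x_i).$$

The integrals of a uniformly bounded orthonormal sequence against a fixed integrable function tend to zero. Hence $f_n\to0$ weakly in $L^2(\pi)$.

For non-empty $J\subseteq T$, consider the contribution to $Kf_n(x)$ of accepted moves with $D\cap T=J$. Up to sign, it is the integral of $\prod_{i\in J}\chi_{i,n}(y_i)$ against a bounded function of $y_J$ that does not depend on $n$. It thus tends to zero boundedly. All other transitions leave $f_n$ unchanged, and so

$$\langle f_n,Kf_n\rangle_\pi\longrightarrow\int_Br_T\,d\pi,\qquad\|f_n\|_\pi^2=\pi(B).$$

As $f_n$ is weakly null and $B$ and $T$ are arbitrary, the essential spectrum satisfies

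$$\sup\sigma_{ess}(K_0)\ge1-\beta.\tag{2.13}$$

In particular $\mathrm{Gap}\le\beta$, and (1) implies (2). The first part of the proof shows that (2) implies (3), and Theorem 2.1 shows that (3) implies (1). □

The same bounds hold in high dimension when the number of redrawn coordinates is fixed.

**Corollary 2.2.** *Let $d<\infty$, and let the proposal redraw a uniformly chosen set $D$ of $m=\lceil pd\rceil$ coordinates and keep the others. Theorem 2.1 holds with $300$ in place of $150$ once $d$ exceeds a number depending only on $k$, $\epsilon$ and $p$. Inequality (2.11) holds with $1200$ in place of $600$ once $d$ exceeds a number depending only on $\beta$ and $p$. For non-atomic $q_i$ we still have $\mathrm{Gap}\le\beta$.*

*Proof.* The proposal is $q$-reversible and multiplies $f^J$ by $\Pr(D\cap J=\emptyset)\in[0,\rho^{|J|}]$. So (2.2), (2.3) and Lemma 2.1 remain valid. The proof of Theorem 2.2 uses the law of $D$ only through Theorem 2.1. It is therefore enough to adapt (2.6).

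Let $j=|T\cup T'|\le2k$ and take $d$ so large that $m\ge4k$. Then $\Pr(D\supseteq T\cup T')\ge(p/2)^{2k}$. Given this event, a uniformly chosen fraction $p'=(m-j)/(d-j)\ge p/2$ of the other coordinates is redrawn. Call the resulting operator $Q'$.

Comparing sampling with and without replacement, the eigenvalue of $Q'$ on components of order $l$ differs from $(1-p')^l$ by at most

$$\min\{l^2/(d-2k),\,e^{-pl/2}\}.$$

This tends to zero as $d\to\infty$, uniformly in $l$. By (2.4) with parameter $p'$, we get $\langle u,Q'v\rangle\ge\delta^{8/p}/2$ for large $d$. With $\delta=\theta^7$, Lemma 2.2 then holds with

$$\kappa=4^{-k}\left\{\tfrac12(p/2)^{2k}\delta^{8/p}\right\}^2\ge\theta^{123/p},$$

and (2.9) gives the result. □

We next show that neither the threshold in Theorem 2.1 nor the form of (2.11) can be improved.

**Theorem 2.3.** *Consider the partial independence sampler with each $q_i$ uniform on $[0,1]$.*

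1. *For $p<1$, $k\ge0$ and $d\ge k+1$, there is a target with $W_k=1$, $1-\text{ess-sup}(r)\ge(1-p)^{k+1}$ and $\mathrm{Gap}=0$.*
2. *Let $p\le1/2$, $0<b\le p^4$ and $\ell=\log(1/b)$. There are a finite $d$ and a target such that, from every state in $\{w>0\}$, each coordinate is refreshed with probability at least $b$ (so that $\beta\ge b$), while*

$$\mathrm{Gap}\le\exp\left\{-\frac1{32}\left(\frac{\ell^2}p+\frac\ell{p^2}\right)\right\}.$$

*Proof.* For the first part take $w(x)=\psi(x_1+\cdots+x_{k+1}\bmod1)$, where $\psi$ is an essentially unbounded probability density on $[0,1)$. Then $W_k=1$, and every proposal that keeps the first $k+1$ coordinates is accepted. But $W_{k+1}=\infty$, so $\beta=0$ by (2.12), and $\mathrm{Gap}=0$.

For the second part we give two targets, each uniform on two disjoint sets of equal measure. Testing with the function equal to $\pm1$ on these sets shows that the gap is at most twice the stationary probability of switching between them. Note that $e^{-\ell/4}\le p\le1/2$.

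First let $\eta=e^{-\ell/4}$ and $d=\lceil\ell/(4p)\rceil$, and take the cubes $[0,\eta)^d$ and $(1-\eta,1]^d$. Since $\rho\ge e^{-2p}$, each coordinate is refreshed with probability at least $p\eta\rho^{d-1}\ge e^{-\ell}$. A switch has probability $(p\eta)^d$. Hence

$$\mathrm{Gap}\le\eta^d\le\exp\{-\ell^2/(16p)\}.$$

Next let $\xi(x)=d^{-1/2}\sum_i(2\cdot1_{\{x_i>1/2\}}-1)$, and take the sets $\{\xi>s\}$ and $\{\xi<-s\}$, where

$$s=u\sqrt{(1+\rho)/(1-\rho)},\qquad u=\sqrt{\ell/5}.$$

By the Berry-Esseen theorem, as $d\to\infty$ the law of $\xi(Y)-\rho\xi(x)$ tends to $N(0,1-\rho^2)$ in Kolmogorov distance, uniformly in $x$. The same holds conditionally on $i\in D$. Write $\Psi$ for the standard normal tail, so that $\frac14e^{-t^2}\le\Psi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

Each coordinate is refreshed with probability at least $p\Psi(u)-o(1)$, and

$$p\Psi(u)\ge e^{-\ell/4}e^{-\ell/2}e^{-\ell/5}>b.$$

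A switch has probability at most $\Psi(u(1+\rho)/p)+o(1)$. Hence, for large $d$,

$$\mathrm{Gap}\le e^{-\ell/(10p^2)}+o(1)\le\exp\{-\ell/(16p^2)\}.$$

The smaller of the two bounds proves the claim. □

It remains to describe the spectrum. Write $K=K_i+V_i$, where $V_i$ collects the transitions that refresh coordinate $i$. Thus $K_i$ is the operator of the chain killed at the first time $\tau_i$ at which coordinate $i$ is refreshed. Both operators are self-adjoint on $L^2(\pi)$.

The next result and its resolvent argument are modelled on the Hunziker-van Winter-Zhislin theorem for many-body Hamiltonians (Reed and Simon (1978)). For local moves in a convex polytope, Diaconis et al. (2012) determined when $1$ belongs to the essential spectrum.

**Theorem 2.4.** *Let $d<\infty$ and let the $q_i$ be non-atomic. Suppose that the proposal redraws a random set $D$ of coordinates and keeps the others, where $D$ has any law not depending on the current state. Then*

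$$\sigma_{ess}(K_0)=\bigcup_{i=1}^d\sigma(K_i),\qquad\|K_i\|=\lim_{n\to\infty}\Pr\nolimits_\pi(\tau_i>n)^{1/n}.$$

*Proof.* The operators $K$ and $K_0$ have the same essential spectrum. Let $\lambda\in\sigma(K_i)$ and $\eta>0$. Choose a bounded $f$ with $\|f\|_\pi=1$ and $\|(K_i-\lambda)f\|_\pi\le\eta$. Multiplication by $\chi_{i,n}(x_i)$ is an isometry commuting with $K_i$. As in the proof of Theorem 2.2, $\chi_{i,n}f\to0$ weakly and $V_i(\chi_{i,n}f)\to0$ in norm. So $\lambda$ is within $\eta$ of $\sigma_{ess}(K)$, which proves one inclusion.

For the other, let $U_D$ be the operator of accepted moves for a fixed set $D$. The isometry $f\mapsto f\sqrt w$ turns $U_D$ into an integral operator in the variables $x_D$, with kernel $\alpha(x,y)\sqrt{w(x)/w(y)}\le1$. Consider a product of factors $M_r$ and $U_D$ in which the sets $D$ cover all coordinates. It has a kernel bounded by $1$ with respect to $q$, and is therefore Hilbert-Schmidt.

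Let the real number $\lambda$ lie outside every $\sigma(K_i)$. Then $G_i=(\lambda-K_i)^{-1}$ is a norm limit of polynomials in $K_i$. It follows that

$$C=G_1V_1G_2V_2\cdots G_dV_d$$

is compact. If $\lambda\in\sigma_{ess}(K)$, Weyl's criterion gives weakly null unit vectors $f_n$ with $(\lambda-K)f_n\to0$. Applying $G_i$, we get $f_n-G_iV_if_n\to0$ for each $i$. Hence $f_n-Cf_n\to0$. This is impossible, since $Cf_n\to0$.

Finally, $\Pr_\pi(\tau_i>n)=\langle1,K_i^n1\rangle_\pi\le\|K_i\|^n$. Conversely, for bounded $f$,

$$\|K_i^nf\|_\pi^2\le\|f\|_\infty^2\Pr\nolimits_\pi(\tau_i>2n).$$

The spectral measure of $f$ is thus carried by $[-c,c]$, where $c=\liminf_n\Pr_\pi(\tau_i>2n)^{1/(2n)}$. Bounded functions are dense, so $\|K_i\|\le c$. Odd times follow by monotonicity. □

**Remark 2.2.**

1. For the IMH algorithm every $K_i$ equals $M_r$. Theorem 2.4 then gives the essential range of $r$, and Theorem 2.2 of Atchadé and Perron (2007) shows that $K_0$ has no other spectrum.

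2. For the partial independence sampler with $d<\infty$ and non-atomic $q_i$, let $\gamma=1-\max_i\|K_i\|$ be the essential spectral gap. By (2.13), $\mathrm{Gap}\le\gamma\le\beta$, so (2.11) also holds with $\gamma$ in place of $\beta$. The targets in the second part of Theorem 2.3 have $\gamma\ge b$, because $\|K_i\|\le\text{ess-sup}(K_i1)$. Eigenvalues can therefore appear above the essential spectrum, and their distance to $1$ can be quasi-polynomially small in $\gamma$, but no smaller.

3. For a fixed finite $d$, the equivalent conditions of Theorem 2.2 reduce to the boundedness of $w$. The content of the theorem is its uniformity in $d$, including $d=\infty$. The numerical constants have not been optimized. The lower bound degenerates as $p\to0$, as Theorem 2.3 shows that it must.
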